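\documentclass[twoside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Aut}{Aut}
\newcommand{\obs}{\mathbf{X}}
\newcommand{\latent}{\mathbf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}_z}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\idae}{\widetilde{\id}_z}
\newcommand{\equae}{\overset{\mathrm{a.e.}}{=}}
\newcommand{\kword}[1]{\smallskip\noindent\textbf{#1}\ \ }

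\title{Indeterminacy in Generative Models:\\ A Short Proof of the Intersection Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can explain one data distribution through many different latent representations. \citet{Xi2023} showed that the transformations relating these representations form the intersection of two sets, one determined by the generators and the other by the priors. Their proof inverts the generators, builds a measurable space on their common image, and relies on the Lusin--Souslin theorem. We prove the theorem from one inequality and one substitution. No generator is inverted, and the only result quoted is that a Borel probability measure on a Polish space is approximated from within by compact sets. The proof covers arbitrary injective Borel generators between standard Borel spaces. We also determine exactly how the statement depends on its conventions about null sets.
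\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

A generative model has an indeterminacy when two choices of its parameters produce the same data distribution but assign different latent values to an observation. Rotations in factor analysis are the familiar example, along with scalings and permutations in linear independent component analysis \citep{Comon1994}. Nonlinear models typically have many more \citep{Hyv1999}, and identifiability theory seeks restrictions that remove them \citep{Khem2020}.

A typical model is
\[
Z\sim P\;,\qquad X=f(Z)+\epsilon\;,
\]
with a prior $P$ from a class $\cP$, an injective generator $f$ from a class $\cF$, and independent noise $\epsilon$. Each class gives rise to a set of automorphisms of the latent space. The set $\cA(\cF)$ contains those that convert one generator into another, and $\cA(\cP)$ contains those that carry one prior to another. The main theorem of \citet[Thm.~2.2]{Xi2023} states that these two sets determine the indeterminacies.

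\begin{theorem*}[Informal Statement of Theorem~\ref{thm:main}]
An automorphism of the latent space is an indeterminacy of the model if and only if it lies in both $\cA(\cF)$ and $\cA(\cP)$.
\end{theorem*}

The original proof first constructs the map $f_b^{-1}\circ f_a$ between two fits of the model, and then studies it. Later work has the same organization. \citet{Syrota2025} use this map for smooth generators on a compact latent space. \citet{Squires2026} allow stochastic generators. They prove that a transition between equivalent fits exists, and deduce a sufficient condition for identifiability, in the form of an intersection, under continuity and full-support assumptions. \citet{Yi2026} extend that argument to conditional models.

Our contribution is a proof that skips the construction. The theorem compares subsets of the automorphism group, so the map $A$ whose membership is in question is \emph{given}, and is already measurable. Both sides of the theorem require a relation $f_a=f_b\circ A$. After substituting this relation, it remains only to cancel $f_b$ from an equality of measures. This can be done by testing on compact subsets of the observation space.

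The two steps have precedents. The substitution appears for Markov kernels in \citet[Sec.~3.3]{Squires2026}, with the cancellation property as a hypothesis. That injective maps can be cancelled is classical in the theory of Radon measures \citep[see][]{Schwartz1973,Stepan2003}. Our proof of this fact uses compact subsets of a graph, a device from optimal transport. It is a shortened form of the argument of \citet[Lemma~3.1]{Ahmad2011}, who credit \citet{Villani2009}, without their construction of a measurable map. What we add is that these two steps prove the whole theorem.

\kword{Outline}
The rest of this section gives the argument for factor analysis and compares it with the original proof. Section~\ref{sec:defs} states the theorem and the one lemma it needs. The complete proof is in Appendices~\ref{proof:lemma} and~\ref{proof:main}. Section~\ref{sec:null}, on which the proof does not depend, treats the conventions about null sets.

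\subsection{Factor Analysis}\label{sec:fa}

Let $X=FZ+\epsilon$, where $F$ has full column rank, $Z\sim\mathcal N(0,\Sigma)$, and the noise has a fixed Gaussian distribution. Suppose that two loading matrices satisfy $F_a=F_bA$. The two fits give the same data distribution exactly when
\[
F_b\,(A\Sigma_aA^\top)\,F_b^\top=F_b\,\Sigma_b\,F_b^\top\;.
\]
Cancelling $F_b$ leaves $A\Sigma_aA^\top=\Sigma_b$, which says that $A$ carries one prior to the other. The general proof is this calculation with measures in place of covariance matrices.

\subsection{What Is Simplified}

\citet{Xi2023} reach the theorem through four lemmas. Their Lemma~D.1 shows that $f_b^{-1}\circ f_a$ is measurable. Lemmas~D.2 and~D.3 show that the generators induce a single $\sigma$-algebra on their common image, and that its members are Borel. Lemma~2.1 proves a transport criterion for $f_b^{-1}\circ f_a$, one direction at a time, and passes it to almost-everywhere versions of that map. The theorem then follows by two inclusions. The argument rests on the Lusin--Souslin theorem, by which injective Borel maps between standard Borel spaces send Borel sets to Borel sets \citep[Cor.~15.2]{Kechris1995}. Its usual proof goes through the separation theorem for analytic sets.

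Here one lemma, proved by one displayed inequality, replaces all four, and one chain of equivalences gives both inclusions. We never need to know whether the image of a Borel set is Borel. Inner regularity, which makes no mention of maps or injectivity, takes the place of descriptive set theory.

\section{IDENTIFIABILITY IN GENERATIVE MODELS}\label{sec:defs}

The latent space $\latent$ and the observation space $\obs$ are standard Borel spaces. That is, their $\sigma$-algebras are generated by Polish topologies, which we fix. Euclidean spaces and their Borel subsets are examples. The original proof needs the same condition in order to apply the Lusin--Souslin theorem, and the result fails for general topological spaces (Appendix~\ref{ex:space}).

We write $\Aut(\latent)$ for the group of bijections of $\latent$ that are Borel in both directions, and $f_\#\mu$ for the measure $B\mapsto\mu(f^{-1}(B))$. The symbol $\equae$ denotes equality almost everywhere with respect to a reference measure $\lambda$ on $\latent$. This measure is arbitrary and need not be $\sigma$-finite.

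\subsection{Model Definition}

Let $\cF$ be a set of Borel maps $\latent\to\obs$, and let $\cP$ be a set of probability measures on $\latent$. Fix a noise distribution $P_\epsilon$ and a measurable noise mechanism $g$. For $\theta=(f,P)\in\cF\times\cP$, let $P_\theta$ be the distribution of
\[
X=g(f(Z),\epsilon)\;,\qquad Z\sim P\text{ and }\epsilon\sim P_\epsilon\text{ independent}\;.
\]
These distributions form the model $\cM=\cM(\cF,\cP)$. We write two parameters as $\theta_a=(f_a,P_a)$ and $\theta_b=(f_b,P_b)$.

\begin{assumption}\label{as:noise}
The noise loses no information: $P_{\theta_a}=P_{\theta_b}$ if and only if $f_{a\#}P_a=f_{b\#}P_b$.
\end{assumption}

\begin{assumption}\label{as:inj}
The generators in $\cF$ are injective and share one image.
\end{assumption}

\begin{assumption}\label{as:null}
Sets that are $\lambda$-null have probability zero under every prior in $\cP$.
\end{assumption}

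The first two are Assumptions~1 and~2 of \citet{Xi2023}, in the form in which they are applied there. The third is the convention of their Appendix~C.3, and their proof uses it when it replaces a map by an almost-everywhere version. It holds for all priors if $\lambda$ is counting measure, in which case $\equae$ is ordinary equality. In general it cannot simply be omitted (Appendix~\ref{ex:singular}). Proposition~\ref{prop:exact} covers every model in which the conclusion holds without it.

\subsection{Model Indeterminacies}

\begin{definition}\label{def:indet}
A map $A\in\Aut(\latent)$ is an \textbf{indeterminacy transformation} at $\theta_a,\theta_b$ if $P_{\theta_a}=P_{\theta_b}$ and
\begin{equation}\label{eq:link}
f_a\equae f_b\circ A\;.
\end{equation}
The \textbf{indeterminacy set} $\cA(\cM)$ consists of these maps, over all pairs of parameters.
\end{definition}

At each point $z$, the equation $f_a(z)=f_b(A(z))$ says that $A(z)=f_b^{-1}(f_a(z))$. Thus \eqref{eq:link} is the condition $A\equae f_b^{-1}\circ f_a$ that \citet[App.~D.2]{Xi2023} use in proving the theorem. Their Definition~1 writes it as $f_a\circ A^{-1}\equae f_b$, and they treat the two forms as interchangeable. Section~\ref{sec:null} gives the result for the second form as well.

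The following lemma plays the part of full column rank in Section~\ref{sec:fa}.

\begin{lemma}\label{lem:cancel}
Let $f\colon\latent\to\obs$ be Borel and injective, and let $\mu,\nu$ be probability measures on $\latent$. If $f_\#\mu=f_\#\nu$, then $\mu=\nu$.
\end{lemma}

\subsection{Characterizing Model Identifiability}

Let $\idae$ be the set of automorphisms that fix almost every point.

\begin{definition}\label{def:id}
A model is \textbf{identifiable up to} a set of automorphisms if that set is its indeterminacy set. It is \textbf{strongly identifiable} if $\cA(\cM)=\idae$.
\end{definition}

The two sets from the introduction are
\begin{align*}
\cA(\cF)&=\{A\in\Aut(\latent)\mid f_a\equae f_b\circ A\text{ for some }f_a,f_b\in\cF\}\;,\\
\cA(\cP)&=\{A\in\Aut(\latent)\mid A_\#P_a=P_b\text{ for some }P_a,P_b\in\cP\}\;.
\end{align*}

\begin{theorem}[\citealp{Xi2023}]\label{thm:main}
Under Assumptions~\ref{as:noise}--\ref{as:null}, the model $\cM(\cF,\cP)$ is identifiable up to
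\[
\cA(\cM)=\cA(\cF)\cap\cA(\cP)\;.
\]
Hence strong identifiability is equivalent to $\cA(\cF)\cap\cA(\cP)=\idae$.
\end{theorem}

The proof does not use the shared image in Assumption~\ref{as:inj}. That condition serves only to give meaning to the notation $f_b^{-1}\circ f_a$.

\subsection{Generator Transforms}\label{sec:exist}

Alongside the set equality, \citet[Lemma~D.1 and App.~D.2]{Xi2023} record that every pair with $P_{\theta_a}=P_{\theta_b}$ has an indeterminacy transformation, namely the \emph{generator transform} $T_{a,b}=f_b^{-1}\circ f_a$. Theorem~\ref{thm:main} does not need this fact, but it follows directly from Souslin's graph theorem (Theorem~\ref{thm:souslin}). Indeed, $T_{a,b}$ is a bijection with Borel graph $\{(z,w)\mid f_a(z)=f_b(w)\}$. It therefore lies in $\Aut(\latent)$, and it satisfies \eqref{eq:link} everywhere.

\section{IDENTIFIABILITY AND NULL SETS}\label{sec:null}

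Let $\cA^\circ(\cM)$ be the indeterminacy set obtained by replacing \eqref{eq:link} with $f_a\circ A^{-1}\equae f_b$. It can differ from $\cA(\cM)$, because an automorphism can send a null set to a set of positive measure. Write $\cI=\cA(\cF)\cap\cA(\cP)$, and write $\mathcal S^{-1}=\{A^{-1}\mid A\in\mathcal S\}$ for a set $\mathcal S$ of automorphisms.

\begin{proposition}\label{prop:inverse}
Under Assumptions~\ref{as:noise}--\ref{as:null}:
\begin{enumerate}
\item[(i)] $\cA^\circ(\cM)=\cI^{-1}$. In particular, $\cA^\circ(\cM)=\idae$ if and only if $\cI=\idae$.
\item[(ii)] $\cA^\circ(\cM)=\cI$ if every prior has the same null sets as $\lambda$, or if every generator transform sends null sets to null sets.
\end{enumerate}
\end{proposition}

The criterion for strong identifiability is therefore the same for both forms of the definition. Part~(ii) applies to priors with strictly positive densities, to locally Lipschitz generator transforms on $\R^d$ with Lebesgue measure, and to any model in which $\lambda$ is counting measure. In general the inverse in~(i) cannot be removed (Appendix~\ref{ex:cantor}).

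For arbitrary priors there is an exact criterion. Call a set of automorphisms \emph{saturated} if it contains every automorphism that agrees almost everywhere with one of its members.

\begin{proposition}\label{prop:exact}
Under Assumptions~\ref{as:noise} and~\ref{as:inj} alone:
\begin{enumerate}
\item[(i)] $\cA(\cM)=\cI$ if and only if $\cI$ is saturated.
\item[(ii)] $\cA^\circ(\cM)=\cI$ if and only if $\cI$ is saturated and $\cI^{-1}=\cI$.
\end{enumerate}
\end{proposition}

For either form of the definition, this establishes the intersection formula in every model on standard Borel spaces, satisfying the two original assumptions, in which it is true.

\section{CONCLUSION}

Once two generators are related by an automorphism, comparing two fits amounts to comparing two latent distributions under one generator. An injective generator distinguishes latent distributions, and compact sets suffice to show it. These two observations prove the intersection theorem for all injective Borel generators.

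\subsection{Limitations}

Theorem~\ref{thm:main} and Lemma~\ref{lem:cancel} are known results, and the gain is a shorter and more elementary derivation. We do not remove descriptive set theory from the separate fact that $f_b^{-1}\circ f_a$ is Borel, which appears in Section~\ref{sec:exist} and in the proof of Proposition~\ref{prop:exact}. Non-injective generators and noise that loses information remain outside the theory.

\appendix

\section{PRELIMINARIES}

The proof of Theorem~\ref{thm:main} quotes one result.

\begin{theorem}[Inner Regularity, {\citealp[Thm.~17.11]{Kechris1995}}]\label{thm:regular}
If $\gamma$ is a finite Borel measure on a Polish space and $\Gamma$ is a Borel set, then $\gamma(\Gamma)=\sup\{\gamma(K)\mid K\subseteq\Gamma\text{ compact}\}$.
\end{theorem}

The next result is used only for Section~\ref{sec:exist} and Proposition~\ref{prop:exact}.

\begin{theorem}[Souslin, {\citealp[Thm.~14.12]{Kechris1995}}]\label{thm:souslin}
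A map between standard Borel spaces is Borel if and only if its graph is Borel. In particular, a bijection with Borel graph is Borel in both directions.
\end{theorem}

\section{PROOFS}

\subsection{Proof of Lemma~\ref{lem:cancel}}\label{proof:lemma}

\begin{proof}
Fix a Borel set $B\subseteq\latent$, and let $\gamma$ be the distribution of $(Z,f(Z))$ for $Z\sim\mu$. With $d$ a compatible metric on $\obs$, the set
\[
\Gamma=\{(z,x)\mid z\in B,\ d(f(z),x)=0\}
\]
is Borel in the Polish space $\latent\times\obs$, and $\gamma(\Gamma)=\mu(B)$.

Let $K\subseteq\Gamma$ be compact. Its projection $L$ to $\obs$ is compact, hence Borel. Since $L\subseteq f(B)$ and $f$ is injective, $f^{-1}(L)\subseteq B$. Therefore
\[
\gamma(K)\le\gamma(\latent\times L)=f_\#\mu(L)=f_\#\nu(L)\le\nu(B)\;.
\]
Taking the supremum over $K$ gives $\mu(B)\le\nu(B)$, by Theorem~\ref{thm:regular}. Exchanging $\mu$ and $\nu$ gives equality.
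\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
Both sides are subsets of $\cA(\cF)$ by definition. So let $A\in\cA(\cF)$, and let $f_a,f_b\in\cF$ be any pair with $f_a\equae f_b\circ A$. For all $P_a,P_b\in\cP$, Assumption~\ref{as:null} gives $f_{a\#}P_a=f_{b\#}(A_\#P_a)$. Assumption~\ref{as:noise} and Lemma~\ref{lem:cancel} then give, in turn,
\begin{equation}\label{eq:chain}
P_{\theta_a}=P_{\theta_b}
\iff f_{b\#}(A_\#P_a)=f_{b\#}P_b
\iff A_\#P_a=P_b\;.
\end{equation}
The left-hand condition holds for some such $f_a,f_b,P_a,P_b$ exactly when $A\in\cA(\cM)$, and the right-hand condition does so exactly when $A\in\cA(\cP)$. This proves the equality. The claim about strong identifiability is then Definition~\ref{def:id}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inverse}}

The relation $f_a\circ A^{-1}\equae f_b$ is \eqref{eq:link} for $A^{-1}$, with $a$ and $b$ exchanged. In every model, therefore,
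\begin{equation}\label{eq:inverse}
\cA^\circ(\cM)=\cA(\cM)^{-1}\;.
\end{equation}

\begin{proof}
(i) Combine \eqref{eq:inverse} with Theorem~\ref{thm:main}. The set $\idae$ is closed under inversion, since $A$ and $A^{-1}$ have the same fixed points.

(ii) Let $A$ be an indeterminacy transformation at $\theta_a,\theta_b$, and let $N$ be the Borel null set on which $f_a\ne f_b\circ A$. Then $f_a\circ A^{-1}$ and $f_b$ differ exactly on the Borel set $A(N)$.

Under the first hypothesis, $A(N)$ is null because \eqref{eq:chain} gives $P_b(A(N))=P_a(N)=0$. Under the second, the bijections $A$ and $T_{a,b}$ agree off $N$, so $A(N)=T_{a,b}(N)$ is again null. Thus $\cA(\cM)\subseteq\cA^\circ(\cM)=\cA(\cM)^{-1}$. Taking inverses gives the opposite inclusion, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
By Section~\ref{sec:exist}, $T_{a,b}\in\Aut(\latent)$ and $f_a=f_b\circ T_{a,b}$ everywhere. Hence \eqref{eq:chain} holds for $T_{a,b}$ without Assumption~\ref{as:null}.

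(i) The set $\cA(\cM)$ is saturated by definition, which gives necessity. Conversely, suppose that $\cI$ is saturated. If $A$ is an indeterminacy transformation at $\theta_a,\theta_b$, then $T_{a,b}\in\cI$ by \eqref{eq:chain}. Since $A\equae T_{a,b}$, also $A\in\cI$. If instead $A\in\cI$, choose $f_a,f_b$ with $A\equae T_{a,b}$. Then $T_{a,b}\in\cI$, so $T_{a,b}$ carries some prior $P_a$ to some prior $P_b$. By \eqref{eq:chain}, $P_{\theta_a}=P_{\theta_b}$, and so $A\in\cA(\cM)$.

(ii) Sufficiency follows from (i) and \eqref{eq:inverse}. Conversely, suppose that $\cA^\circ(\cM)=\cI$. Then $\cI^{-1}=\cA(\cM)\subseteq\cA(\cF)$. Also $\cI^{-1}\subseteq\cA(\cP)$, because $\cA(\cP)$ is closed under inversion. Thus $\cI^{-1}\subseteq\cI$, and taking inverses gives equality. Finally, $\cI=\cA(\cM)$ is saturated.
\end{proof}

\section{EXAMPLES}

The following noiseless models show why the conventions of Section~\ref{sec:defs} must be stated.

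\subsection{Example: A Non-Standard Observation Space}\label{ex:space}

Let $\latent=\{0,1\}$ have the discrete topology and counting measure, and let $\obs=\{0,1\}$ have the trivial topology. Let $\cF$ contain both bijections, and let $\cP=\{\delta_0\}$. There is only one Borel probability measure on $\obs$, so the map exchanging $0$ and $1$ is an indeterminacy transformation. It does not preserve $\delta_0$, and so it is not in $\cA(\cP)$.

\subsection{Example: A Singular Prior}\label{ex:singular}

Let $\latent=\obs=\R$ with Lebesgue measure, $\cF=\{\id\}$, and $\cP=\{\delta_0\}$. Then $\cA(\cM)=\cA^\circ(\cM)=\idae$. The map that exchanges $0$ and $1$ and fixes all other points lies in $\idae$ but not in $\cA(\cP)$. Both assertions of Theorem~\ref{thm:main} can therefore fail without Assumption~\ref{as:null}.

\subsection{Example: A Generator That Expands a Null Set}\label{ex:cantor}

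Let $\latent=\obs=\R$ with Lebesgue measure. Let $C$ be the middle-thirds Cantor set and $c$ the Cantor function. Define $T(z)=(z+c(z))/2$ on $[0,1]$ and $T(z)=z$ elsewhere. This is a homeomorphism with Lipschitz inverse. It halves the length of each gap of $C$, so $\lambda(T(C))=1/2$. Take $\cF=\{\id,T\}$, with the uniform distribution on $[2,3]$ as the only prior. Assumptions~\ref{as:noise}--\ref{as:null} hold.

Let $S(z)=1-z$ on $C$ and $S(z)=z$ elsewhere. This is a Borel involution with no fixed point in $C$. The automorphism $A=T\circ S$ equals $T$ almost everywhere and fixes $[2,3]$ pointwise, so $A\in\cI$.

For $A$ to lie in $\cA^\circ(\cM)$, its inverse $S\circ T^{-1}$ would have to agree almost everywhere with $\id$, $T$, or $T^{-1}$. Take $w$ in $T(C)\setminus(C\cup T^{-1}(C))$, a set of measure $1/2$. Then $A^{-1}(w)$ lies in $C$ and differs from $T^{-1}(w)$, while neither $w$ nor $T(w)$ lies in $C$. Hence $A\notin\cA^\circ(\cM)$.

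\end{document}
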